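# A Sampling Threshold for Mixing of the Continuous Time GARCH(p,q) Process with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary continuous time GARCH process with delay, observed on a grid of mesh $\Delta$. The driving Lévy process has a finite jump rate $\lambda$ and a regular jump density. The delay densities are Lipschitz and positive at their longest lags, the ARCH delay is at least as long as the GARCH delay, and the condition for a finite stationary mean holds.

We show that mixing has a phase transition in the sampling frequency. If $2\lambda\Delta<1$, every $\beta$-mixing coefficient of the sampled variance equals one. If $2\lambda\Delta>1$, then for almost every choice of the ARCH parameters, in the sense of prevalence, these coefficients decay faster than any power. The returns are $\beta$-mixing at every mesh if and only if the Lévy process has a Brownian component or has no drift between jumps.

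**MSC:** 60G10, 60G51, 60H20, 62M10.

**Keywords:** Lévy process; COGARCH process; stochastic delay equation; absolute regularity; coupling.

## 1. Introduction

Much of the statistical theory for the ARCH and GARCH models of Engle [9] and Bollerslev [3] rests on absolute regularity, or $\beta$-mixing. For innovations with a density, geometric $\beta$-mixing was proved under mild conditions by Boussama [4] and Carrasco and Chen [7]. Fryzlewicz and Subba Rao [11] obtained mixing rates with infinitely many lags.

The COGARCH process of Klüppelberg, Lindner and Maller [17] behaves in the same way. Its variance is exponentially $\beta$-mixing under mild conditions (Fasen [10]), and the moment estimators of Haug et al. [15] rely on this. Stelzer and Vestweber [23] treat the multivariate case. Since these results hold in continuous time, they pass to every sampling grid.

The continuous time GARCH process with delay (CDGARCH) comes from the work of Dunsmuir, Goldys and Tran [24], as a limit of GARCH processes whose orders grow. Nie [20] established existence, positivity and moment properties, and drew attention to the question of strict stationarity. Invariant measures for related delay equations are studied by Reiß, Riedle and van Gaans [21] and by Hairer, Mattingly and Scheutzow [14]. A delay equation can reveal its initial condition through its later path [14, 22], in which case Markov chain methods give no mixing in total variation. That observation uses the continuous record and leaves the sampled process undecided. For sampled linear moving averages, Belomestny, Panov and Woerner [1] give sufficient conditions for bounds of mixing type.

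We show that for the CDGARCH process the answer depends on the mesh. Under the conditions summarized in the abstract (Assumptions 2.1), the sampled variance is not $\beta$-mixing when $2\lambda\Delta<1$. When $2\lambda\Delta>1$, it mixes faster than any power for almost every ARCH parameter. The failure also affects the observed returns when the noise is compound Poisson with a nonzero drift.

The threshold has a simple reading. Each jump supplies two real numbers, its time and its size, and each observation uses up one. In signal processing, $2\lambda$ is the rate of innovation of Vetterli, Marziliano and Blu [25]. Counting does not give a proof, however. Below the threshold, we must compare the future with the observed past, and not with the past noise. Above it, there are arbitrarily long stretches without jumps, and an error in the past must be cancelled exactly at all later sampling times without being amplified.

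Below the threshold we use the entropy rate of the quantized process, a quantity studied by Geiger and Koch [12]. Above it we couple two solutions by transforming the noise. This strategy is used for partial differential equations by Kuksin, Nersesyan and Shirikyan [18], and perturbations of jump times appear in Carlen and Pardoux [6]. The main new steps are a determinant estimate based on the characteristic roots of the delay equation (Lemma 5.4) and a subexponential lower bound for a smallest singular value (Lemma 5.5).

Section 2 describes the model and Section 3 collects preliminaries. The results are stated in Section 4, and all proofs are given in Section 5.

## 2. The CDGARCH Model

Let $L$ be a two-sided Lévy process with increments
$$L_t-L_s=\sigma_L(B_t-B_s)+\kappa(t-s)+\sum_{s<T_j\le t}Z_j .$$
Here $\sigma_L\ge0$, $B$ is a Brownian motion, $(T_j)$ is a Poisson process of rate $\lambda\in(0,\infty)$, and the $Z_j$ are i.i.d. copies of $Z$. The centered noise of [20] has $\kappa=-\lambda\mathbb EZ$. Write $\mathcal F_t$ for the $\sigma$-field of the increments up to time $t$, and put $\lambda_2=\lambda\mathbb EZ^2$.

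In the differential form derived in [20], the price $Y$ and the variance $X$ satisfy $dY_t=\sqrt{X_{t-}}\,dL_t$ and
$$dX_t=\Big(\eta-c_\mu X_t+\int_{-p}^0f_\mu(u)X_{t+u}\,du+\int_{(t-q,t]}f_\nu(s-t)X_{s-}\,d[L]_s\Big)dt+c_\nu X_{t-}\,d[L]_t .$$
As in [20], we absorb the Brownian part of $[L]$ into the drift. Put
$$c=c_\mu-\sigma_L^2c_\nu,\qquad a(u)=f_\mu(-u)+\sigma_L^2f_\nu(-u),\qquad b(u)=f_\nu(-u).$$
Let $M$ be the measure with *mass* $m_j=X_{T_j-}Z_j^2$ at each $T_j$. Then
$$dX_t=\big(\eta-cX_t+(a*X)_t+(b*M)_t\big)\,dt+c_\nu M(dt).\tag{2.1}$$
We parametrize the model by (2.1) and call $(c_\nu,b)$ the ARCH parameter.

**Assumptions 2.1.**

(a) $\mathbb EZ^2+\mathbb E|Z|^{-\epsilon}<\infty$ for some $\epsilon>0$. Given the sign of $Z$, the variable $\log Z^2$ has a density $h_\pm$ that is uniformly Hölder continuous on $\mathbb R$, of order $\theta\in(0,1]$.

(b) For some $0<r\le q$, the function $a$ is nonnegative and Lipschitz on $[0,r]$, vanishes elsewhere, and has $a(r)>0$.

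(c) The function $b$ is nonnegative and Lipschitz on $[0,q]$, with $b(q)>0$. Moreover $\eta,c_\nu>0$ and
$$c>\|a\|_1+\lambda_2\,(c_\nu+\|b\|_1).\tag{2.2}$$

Condition (2.2) is the condition for mean stationarity in [20]. Normal and double exponential jumps satisfy (a). Assumptions 2.1 are in force throughout.

## 3. Preliminaries

### 3.1. Mixing and prevalence

Let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$. For a stationary sequence $O=(O_n)_{n\in\mathbb Z}$, put
$$\beta(n)=\mathbb E\,\big\|\mathcal L(O_k,\,k\ge n\mid O_k,\,k\le0)-\mathcal L(O_k,\,k\ge n)\big\| .$$
The sequence is $\beta$-mixing if $\beta(n)\to0$. We use the following dichotomy ([2]; see also [5]): if $O$ is mixing in the sense of ergodic theory, then either $\beta(n)\to0$ or $\beta(n)=1$ for all $n$.

The ARCH parameter lies in the Banach space $\mathbb B=\mathbb R\times\mathrm{Lip}[0,q]$, and the admissible values form a set with nonempty interior. Following Hunt, Sauer and Yorke [16], a Borel set $\mathcal N\subset\mathbb B$ is *shy* if some compactly supported random element $\Xi$ satisfies $\mathbb P(\vartheta+\Xi\in\mathcal N)=0$ for every $\vartheta\in\mathbb B$. Shy sets have empty interior, and in finite dimensions they are the Lebesgue null sets. "Almost every" parameter means every parameter outside a shy set.

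### 3.2. Delay differential equations

Write $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$. The equation $x'=-cx+a*x$ has characteristic function $\chi(z)=z+c-\hat a(z)$. If $\chi$ has no zero on the line $\operatorname{Re}z=y$, then every solution satisfies
$$x(t)=\sum_iP_i(t)e^{\zeta_it}+o(e^{yt}),\qquad t\to\infty.\tag{3.1}$$
Here the $\zeta_i$ are the finitely many zeros to the right of the line, and the $P_i$ are polynomials [8].

Let $\varrho$ be the fundamental solution. For $\vartheta=(c_\nu,b)\in\mathbb B$, put $g=g_\vartheta=c_\nu\varrho+b*\varrho$. This kernel is linear in $\vartheta$, and
$$g(0)=c_\nu,\qquad g'=-cg+a*g+b\quad\text{on }(0,\infty).\tag{3.2}$$
Both $g$ and $g'$ are set to zero on $(-\infty,0)$.

**Lemma 3.1.**

(a) We have $\lambda_2\|g\|_1<1$ and $|g'|\le Cg$. The function $g'$ is Lipschitz on $(0,q)$ and on $(q,\infty)$, and $g+|g'|+|g''|\le Ce^{-2\delta t}$ almost everywhere, for some $\delta>0$.

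(b) For some constants $k_0$ and $\zeta_0$, the function $\chi$ has zeros
$$z_k=r^{-1}\big(2\pi ik-2\log k+\zeta_0+o(1)\big),\qquad k\ge k_0 .$$
For large $k$, these zeros are poles of $\hat g$.

We also need the Turán–Nazarov inequality [19]. If $H(t)=\sum_{i=1}^k\alpha_ie^{\zeta_it}$ and $E$ is a measurable subset of an interval $I$, then
$$\sup_I|H|\le e^{|I|\max|\operatorname{Re}\zeta_i|}\,(C|I|/|E|)^{k-1}\sup_E|H|,$$
with an absolute constant $C$. Hence, for $H\not\equiv0$ and $U$ uniform on $I$,
$$\Big\|\log\frac{\sup_I|H|}{|H(U)|}\Big\|_{L^m}\le C_mk+|I|\max_i|\operatorname{Re}\zeta_i| .\tag{3.3}$$

## 4. The sampled process

### 4.1. Stationarity and representation

The first result is the continuous time form of the Volterra expansion of Giraitis, Kokoszka and Leipus [13].

**Proposition 4.1.** Equation (2.1) has a unique nonnegative, adapted, strictly stationary solution with finite mean. It is a shift-equivariant function of the jumps of $L$, and
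$$X_t=x^-+\sum_{T_j\le t}m_j\,g(t-T_j),\qquad x^-=\frac{\eta}{c-\|a\|_1}.\tag{4.1}$$

From now on $X$ is this solution. The returns are $R_n=Y_{n\Delta}-Y_{(n-1)\Delta}$.

### 4.2. The threshold

**Theorem 4.2.** Suppose Assumptions 2.1 hold.

(a) If $2\lambda\Delta<1$, then the sequence $(X_{n\Delta})$ has $\beta(n)=1$ for every $n$.

(b) Fix $c,a,q$ and $\Delta$. There is a shy set $\mathcal N_\Delta\subset\mathbb B$, not depending on $\eta$ or $L$, with the following property. If $(c_\nu,b)\notin\mathcal N_\Delta$ and $2\lambda\Delta>1$, then $(X_{n\Delta})$ satisfies
$$\beta(n)=O(n^{-m})\qquad\text{for every }m>0 .$$
If in addition $\sigma_L>0$, the same holds for $(R_n,X_{n\Delta})$.

**Corollary 4.3.** Fix $c,a,q$. For almost every ARCH parameter satisfying Assumptions 2.1, and then for Lebesgue almost every $\Delta$, the sequence $(X_{n\Delta})$ is $\beta$-mixing if and only if $\Delta>1/(2\lambda)$.

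*Remark 4.1.* By (a), the process $X$ is never $\beta$-mixing in continuous time under our assumptions. The mixing in (b) is created by sampling. For example, if $1/2<2\lambda\Delta<1$, then for almost every parameter the even and the odd observations each mix faster than any power, while the full sequence has $\beta\equiv1$.

### 4.3. The returns

**Theorem 4.4.** Suppose Assumptions 2.1 hold.

(a) If $\sigma_L>0$ or $\kappa=0$, then $(R_n)$ is geometrically $\beta$-mixing for every $\Delta$.

(b) If $\sigma_L=0$, $\kappa\ne0$ and $2\lambda\Delta<1$, then $(R_n)$ has $\beta(n)=1$ for every $n$.

Part (b) applies to centered compound Poisson noise whenever $\mathbb EZ\neq0$.

*Remark 4.2.* We do not decide the critical case $2\lambda\Delta=1$, strong ($\alpha$-)mixing below the threshold, or mixing of the returns above the threshold when $\sigma_L=0\ne\kappa$. Theorem 4.2(b) is a statement about almost every kernel. We do not know whether its conclusion holds for all kernels, or for a given one such as the exponential.

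## 5. Proofs

Except in the proof of Corollary 4.3, we rescale time so that $\Delta=1$. This replaces $\lambda$, $g$ and $z_k$ by $\lambda\Delta$, $g(\Delta\,\cdot)$ and $\Delta z_k$. The interval $(n-1,n]$ is called *cell* $n$. Constants $C$ may change from line to line, and $|\cdot|$ is the Euclidean norm.

### 5.1. The kernel and the stationary solution

*Proof of Lemma 3.1.* (a) With $e(t)=e^{-ct}1_{\{t\ge0\}}$, we have $\varrho=\sum_{k\ge0}e*(a*e)^{*k}\ge0$. Thus $\|\varrho\|_1=(c-\|a\|_1)^{-1}$, and (2.2) gives $\lambda_2\|g\|_1<1$.

Choose $\delta$ with $\int a(u)e^{2\delta u}du<c-2\delta$. The series gives $\varrho\le Ce^{-2\delta t}$. The bounds on $g,g',g''$ then follow from (3.2) and $(a*g)'=c_\nu a+a*g'$.

Since $g'\ge-cg$, we have $g(t-u)\le e^{cu}g(t)$ for $0\le u\le t$. Hence $a*g+b\le Cg$, and so $|g'|\le Cg$.

(b) Put $z=(2\pi ik-2\log k+\zeta)/r$, with $\zeta$ in a compact set. Integration by parts gives
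$$z\hat a(z)=-a(r)e^{-zr}(1+o(1)),\qquad z\hat b(z)=-b(q)e^{-zq}(1+o(1)).$$
Therefore $k^{-2}z\chi(z)\to a(r)e^{-\zeta}-4\pi^2/r^2$ locally uniformly, and Hurwitz's theorem yields the zeros. Also $|\hat b(z_k)|\asymp k^{2q/r-1}\to\infty$, so $\hat g=(c_\nu+\hat b)/\chi$ has a pole at $z_k$ for large $k$. ∎

*Proof of Proposition 4.1.* Iterate (4.1) with $m_j=X_{T_j-}Z_j^2$, starting from the constant $x^-$. By the compensation formula, the iterates increase to a limit with mean $x^-\sum_{k\ge0}(\lambda_2\|g\|_1)^k<\infty$. The limit is equivariant and satisfies (4.1), where the series converges locally uniformly. By (3.2), it solves (2.1).

Conversely, apply variation of constants from time $s$ to any solution in the stated class. The contribution of the initial data tends to zero in $L^1$ as $s\to-\infty$, so (4.1) holds. Two such solutions satisfy $\sup_t\mathbb E|X_t-X'_t|\le\lambda_2\|g\|_1\sup_t\mathbb E|X_t-X_t'|$, and therefore coincide. ∎

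Now let $L'$ be a copy of $L$ with the same increments after time $0$ and independent increments before time $0$. Objects built from $L'$ are written $X'$, $M'$, $O'$. Let $O$ be any of the sampled sequences of Section 4. Since $O'$ is independent of $\mathcal F_0$, every $\sigma$-field $\mathcal H\supset\mathcal F_0$ satisfies
$$\beta(n)\le\mathbb E\,\big\|\mathcal L(O_k,\,k\ge n\mid\mathcal H)-\mathcal L(O'_k,\,k\ge n\mid\mathcal H)\big\| .\tag{5.1}$$
For any two histories $M,M'$, define the discrepancy
$$d(s)=\sup_{t\ge s}\,e^{\delta(t-s)}\Big|\int_{(-\infty,s]}g(t-v)\,(M-M')(dv)\Big| .$$

**Lemma 5.1.** For the solutions driven by $L$ and $L'$, there is $\gamma_0>0$ such that $\mathbb E|X_t-X'_t|+\mathbb E\,d(t)\le Ce^{-\gamma_0t}$ for $t\ge0$.

*Proof.* The bounded function $u(t)=\mathbb E|X_t-X_t'|$ satisfies
$$u(t)\le Ce^{-2\delta t}+\lambda_2\int_0^tg(t-s)u(s)\,ds .$$
Choose $\gamma_0<\delta$ with $\lambda_2\int e^{\gamma_0t}g(t)\,dt<1$. Then $u(t)\le Ce^{-\gamma_0t}$. Finally, take expectations in $d(t)\le C\int_{(-\infty,t]}e^{-\delta(t-v)}|M-M'|(dv)$. ∎

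We shall use the following change of variables. Condition on the history up to an integer $s$, and on the numbers and signs of the jumps in the cells of $(s,s+N]$. Label the jumps within each cell at random, so that their times are independent and uniform in their cells. In time order, the map from $(Z_j^2)$ to $(m_j)$ is triangular. Hence $u=(T_j,m_j)_j$ has density
$$\mathsf p(u)=\prod_j\frac{h_j(\log m_j-\log X_{T_j-})}{m_j},\tag{5.2}$$
where $h_j=h_\pm$ according to the sign of $Z_j$, and $X$ is given by (4.1).

### 5.2. Below the threshold

In this subsection $O_n=X_n$, or else $\sigma_L=0\neq\kappa$ and
$$O_n=R_n=\sum_{n-1<T_j\le n}\operatorname{sign}(Z_j)\sqrt{m_j}+\kappa\int_{n-1}^n\sqrt{X_s}\,ds .$$

**Lemma 5.2.** For every $N$, the law of $(O_1,\dots,O_N)$ is absolutely continuous.

*Proof.* Let $G$ be either $g$ or $\bar g(t)=\int_{t-1}^tg$. For $\phi\in\mathbb R^N\setminus\{0\}$, put $\psi(s)=\sum_n\phi_nG(n+s)$, $s\ge0$.

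Up to an entire function, $\hat\psi(z)$ equals $\hat g(z)\sum_n\phi_ne^{nz}$, with the extra factor $(1-e^{-z})/z$ when $G=\bar g$. Since $e^{z_k}\to0$, Lemma 3.1(b) shows that $\hat\psi$ has poles. So $\psi$ does not decay faster than every exponential.

For large $s$, the function $\psi$ solves the homogeneous delay equation. By (3.1), $\psi(s)=s^je^{ys}(H(s)+o(1))$ for some $j$, $y$ and a nonzero trigonometric sum $H$. Thus $\{\psi\ne0\}$ has infinite Lebesgue measure.

Reveal the points $T_j<0$ from right to left. If the vectors $(G(n-T_j))_{1\le n\le N}$ found so far do not span $\mathbb R^N$, choose $\phi\neq0$ orthogonal to them. Almost surely a further point has $\psi(-T_j)\ne0$. Hence these vectors almost surely span $\mathbb R^N$.

Now condition on all times and signs, and on the history up to time $-l$. The masses in $(-l,N]$ have a joint density by (5.2), and $(O_1,\dots,O_N)$ is a real analytic function of them. For $-l<T_j<0$, the derivative of $O_n$ in $m_j$ is
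$$g(n-T_j),\qquad\text{respectively}\qquad\frac\kappa2\int_{n-1}^ng(s-T_j)X_s^{-1/2}\,ds .$$
If we let these masses tend to zero and then let $l\to\infty$, the second expression tends to $\kappa\,\bar g(n-T_j)/(2\sqrt{x^-})$.

So, with probability tending to one as $l\to\infty$, the analytic map has rank $N$ somewhere, and hence almost everywhere. Such a map preserves absolute continuity. ∎

For $\varepsilon=2^{-k}$, write $[x]_\varepsilon=\lfloor x/\varepsilon\rfloor$.

**Lemma 5.3.** The Shannon entropy rate $\mathsf H_\varepsilon$ of $([O_n]_\varepsilon)_n$ is at most $2\lambda\log(1/\varepsilon)+C$.

*Proof.* Let $K_n$ list the sign, $[n-T_j]_\varepsilon$ and $[\sqrt{m_j}]_\varepsilon$ for each jump in cell $n$. For $\varepsilon=1$ this list has finite entropy, because its unary code has finite expected length. Refining to $\varepsilon$ adds at most $2\log(1/\varepsilon)$ per jump. So $K_n$ has entropy at most $2\lambda\log(1/\varepsilon)+C$.

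Compute $\tilde X$ and $\tilde O_n$ from (4.1) with the rounded times and masses. Rounding keeps each time in its cell and changes $m_j$ by at most $2\varepsilon\sqrt{m_j}$. By Lemma 3.1(a),
$$\mathbb E|X_n-\tilde X_n|+\mathbb E\int_{n-1}^n|X_s-\tilde X_s|\,ds\le C\varepsilon .$$
Since $X,\tilde X\ge x^-$, it follows that $\mathbb E|O_n-\tilde O_n|\le C\varepsilon$. The integer $[O_n]_\varepsilon-[\tilde O_n]_\varepsilon$ thus has bounded first moment, and hence bounded entropy.

The sequence $([O_n]_\varepsilon)$ is a factor of the stationary sequence $(K_n,[O_n]_\varepsilon-[\tilde O_n]_\varepsilon)$. Passing to a factor does not increase the entropy rate. ∎

*Proof of Theorems 4.2(a) and 4.4(b).* Let $Q$ be the conditional law of $(O_n,\dots,O_{n+N-1})$ given $(O_k)_{k\le0}$, and let $Q_{ac}$ be its absolutely continuous part. Let $I_\varepsilon(x)$ be the grid cube of side $\varepsilon$ containing $x$. Since conditioning reduces entropy, the chain rule gives
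$$\mathbb E\int-\log Q(I_\varepsilon(x))\,Q(dx)\le(n+N-1)\,\mathsf H_\varepsilon .$$
For Lebesgue almost every $x$, the ratio $Q(I_\varepsilon(x))/\varepsilon^N$ has a finite limit. Divide by $\log(1/\varepsilon)$ and apply Fatou's lemma and Lemma 5.3. This gives
$$N\,\mathbb E\,Q_{ac}(\mathbb R^N)\le2\lambda(n+N-1).$$
By Lemma 5.2, $\beta(n)\ge1-\mathbb E\,Q_{ac}(\mathbb R^N)$. Letting $N\to\infty$, we obtain $\beta(n)\ge1-2\lambda>0$ for every $n$.

The sequence $O$ is a factor of an i.i.d. sequence, so it is mixing in the sense of ergodic theory. The dichotomy of Section 3.1 gives $\beta\equiv1$. ∎

### 5.3. Blocks and determinants

Suppose $\lambda>1/2$, and fix a rational $\lambda_1\in(1/2,\lambda)$. Independently colour each jump *regular* with probability $\lambda_1/\lambda$, and *spare* otherwise. Let $W$ be the random walk whose $n$th increment is twice the number of regular jumps in cell $n$, minus one. It has positive drift. Call an integer $s$ a *cut* if $W_t\ge W_s$ for all $t\ge s$, and call the interval between two consecutive cuts a *block*.

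The first cut in $[n,\infty)$ is the first time at which $\min_{t\ge n}W_t$ is attained. By Chernoff's bound, its distance from $n$ has exponential tails. The event that $s$ is a cut depends only on the increments after $s$. On that event, the earlier cuts are determined by the increments up to $s$. Hence the blocks following the first cut, together with their jumps, are i.i.d. Their lengths $N_i$ have exponential tails.

Translate a block to $(0,N]$ and list its regular jumps cell by cell. The cut property gives at least $\lceil N/2\rceil$ of them. For $j\le\lceil N/2\rceil$, the $j$th lies in a cell $\nu_j$ with
$$\nu_j\le2j-1.\tag{5.3}$$
Let $D$ be the determinant of the first $N$ of the columns
$$(g(n-T_1))_n,\quad(g'(n-T_1))_n,\quad(g(n-T_2))_n,\quad(g'(n-T_2))_n,\ \dots\qquad(1\le n\le N).$$
This makes sense for every $\vartheta\in\mathbb B$. Let $\mathcal N_\Delta$ be the Borel set of those $\vartheta$ for which $\mathbb E(\log^-|D|)^m=\infty$ for some integer $m$ and some rational $\lambda_1>1/2$.

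**Lemma 5.4.** The set $\mathcal N_\Delta$ is shy.

*Proof.* *Step 1: the perturbation.* For a zero $z$ of $\chi$, let $\vartheta_z=(1,b_z)$, where
$$b_z(u)=1_{[0,r]}(u)\int_u^ra(v)e^{z(u-v)}\,dv .$$
Substitution in (3.2) shows that the corresponding complex kernel is $e^{zt}1_{\{t\ge0\}}$. By Lemma 3.1(b), $\|\vartheta_{z_k}\|=O(k^3)$. Take i.i.d. phases $\omega_k$, uniform on $[0,2\pi]$, and put
$$\Xi=\sum_{k\ge k_0}k^{-5}\operatorname{Re}\big(e^{i\omega_k}\vartheta_{z_k}\big).$$
Its law has compact support.

Fix $\vartheta\in\mathbb B$, a length $N$, and cells satisfying (5.3), and let the $T_j$ be uniform in their cells. We shall prove that the determinant for $\vartheta+\Xi$ satisfies
$$\big\|\log^-|D|\big\|_{L^m(\omega,T)}\le C_mN^5.\tag{5.4}$$
Since block lengths have exponential tails, Fubini's theorem then gives $\mathbb P(\vartheta+\Xi\in\mathcal N_\Delta)=0$.

*Step 2: one large coefficient.* Put $K=\lceil e^{C_0N^2}\rceil$, and let $k_l=K^{N+1-l}$ and $\zeta_l=z_{k_l}$ for $1\le l\le N$. If $C_0$ is large, Lemma 3.1(b) gives
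$$-CN^3\le\operatorname{Re}\zeta_l<0,\qquad\operatorname{Re}\zeta_{l+1}-\operatorname{Re}\zeta_l\ge\log(2N!).$$
Moreover, the $\zeta_l$ are at mutual distance at least $K/r$, and so are the sums $\zeta_l+\zeta_{l'}$ with $l<l'$.

Write $j(l)=\lceil l/2\rceil$, and let $\epsilon_l$ be $1$ for even $l$ and $0$ for odd $l$. Each column is affine in the variables $e^{\pm i\omega_{k_l}}$. The monomial $\prod_le^{i\omega_{k_l}}$ arises in $D$ only when each column contributes a different one of its $N$ factors. Its coefficient is therefore $\prod_l(k_l^{-5}/2)\ge e^{-CN^4}$ times
$$\sum_{\pi\in S_N}\det\Big[1_{\{n\ge\nu_{j(l)}\}}\,\zeta_{\pi(l)}^{\epsilon_l}\,e^{\zeta_{\pi(l)}(n-T_{j(l)})}\Big]_{n,l}.$$

In each $T_j$ this is an exponential sum with at most $N^2$ terms. The exponents are $-\zeta_l-\zeta_{l'}$, except that they are $-\zeta_l$ for the last jump when $N$ is odd. Only permutations preserving every pair $\{2j-1,2j\}$ contribute to the coefficient of $\prod_le^{-\zeta_lT_{j(l)}}$. That coefficient equals
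$$\prod_{2j\le N}(\zeta_{2j}-\zeta_{2j-1})\cdot\det\big[1_{\{n\ge\nu_{j(l)}\}}e^{n\zeta_l}\big]_{n,l}.$$

By (5.3), the diagonal term of this determinant is present. For any other permutation $\pi$,
$$\sum_l(l-\pi(l))\operatorname{Re}\zeta_l=\sum_{i<N}(\operatorname{Re}\zeta_{i+1}-\operatorname{Re}\zeta_i)\sum_{l>i}(l-\pi(l))\ge\log(2N!),$$
since the inner sums are nonnegative integers, not all zero. So the diagonal term dominates, and the coefficient has modulus at least $e^{-CN^5}$.

*Step 3: from the coefficient to $D$.* Step 2 passed from $D$ to a constant by extracting a coefficient in one variable at a time, at most $2N$ times. We compare each coefficient with the supremum over the corresponding variable.

For a phase, the function has at most $2N+1$ terms, and each coefficient is bounded by the supremum.

For a time, write the function as $\sum_i\alpha_ie^{\mu_i(t-t_0)}$, where $t_0\in[0,N]$ is the left end of the cell. Let $|\alpha_*|$ be the largest coefficient. Multiply by $e^{-\mu_*(t-t_0)}$ and average over $[t_0,t_0+1/(CN^3)]$. The other terms contribute at most $CN^5|\alpha_*|/K\le|\alpha_*|/2$, for $C_0$ large. Hence the supremum over the cell is at least $e^{-CN^4}$ times the modulus of the coefficient of any $e^{\mu_it}$.

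Now apply (3.3) conditionally on the other variables. Each extraction increases the logarithm of the modulus by at most a nonnegative random variable of $L^m$ norm $C_mN^4$. Summing over the extractions gives (5.4). ∎

From now on $(c_\nu,b)\notin\mathcal N_\Delta$.

### 5.4. The smallest singular value

A *stage* consists of $\ell$ consecutive blocks. Translate it to $(0,N]$, and let $P$ be its number of jumps of both colours. Let $J$ be the $N\times2P$ matrix which has, for each jump time $T$, the two columns
$$v_T=\big(e^{\delta(n-T)}g(n-T)\big)_n,\qquad w_T=\big(e^{\delta(n-T)}g'(n-T)\big)_n .$$
Their entries vanish for $n<T$ and are otherwise bounded by $Ce^{-\delta(n-T)}$. Put $\sigma=\min_{|\phi|=1}|J^\top\phi|$.

The block determinants alone give a lower bound of order $e^{-C\ell}$ for $\sigma$, which is too weak. The spare jumps improve it.

**Lemma 5.5.** The variable $\log^-\sigma$ has moments of all orders, and $\mathbb E\log^-\sigma=o(\ell)$ as $\ell\to\infty$.

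*Proof.* *Step 1: a crude bound.* Let $0=\tau_0<\dots<\tau_\ell=N$ be the cuts and $D_1,\dots,D_\ell$ the block determinants. Let $A$ be the square submatrix of $J$ formed by the columns used in these determinants. It is block lower triangular. By (5.3), its diagonal blocks satisfy $|\det A_i|\ge|D_i|$. Cramer's rule and Hadamard's inequality give $\|A_i^{-1}\|\le e^{CN_i}/|D_i|$.

Put $\gamma=\delta/2$. For $\phi\in\mathbb R^N$, extended by zero, and integers $s\ge0$, define
$$\Phi(s)=\max_{n>s}e^{-\gamma(n-s)}|\phi_n|,\qquad\rho=|A^\top\phi| .$$
In each coordinate of $A^\top\phi$ belonging to block $i$, the rows beyond $\tau_i$ contribute at most $C\Phi(\tau_i)$. Hence
$$\max_{\tau_{i-1}<n\le\tau_i}|\phi_n|\le e^{CN_i}|D_i|^{-1}\big(\Phi(\tau_i)+\rho\big).$$
Also $\Phi(\tau_i)\le e^{\gamma N_i}\Phi(t)$ for $\tau_{i-1}<t\le\tau_i$. Put $U_i=CN_i+\log^-|D_i|$, with $C$ large. Iterating, we obtain for $s<t$
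$$\Phi(s)+\rho\le\exp\Big(\sum_{i:\ \text{block }i\text{ meets }(s,t]}U_i\Big)\big(\Phi(t)+\rho\big).\tag{5.5}$$

A unit vector $\phi$ has $\Phi(s)\ge e^{-\gamma}N^{-1/2}$ for some $s$, while $\Phi(N)=0$. Therefore $\log^-\sigma\le2\sum_{i\le\ell}U_i$. The $U_i$ are i.i.d. with all moments. This proves the first assertion and shows that $\ell^{-1}\log^-\sigma$ is uniformly integrable. It remains to prove that $\mathbb P(\sigma\le e^{-\epsilon\ell})\to0$ for each $\epsilon>0$.

*Step 2: almost null vectors are visible in many places.* We claim that for every $k$, almost surely for all large $\ell$, every unit vector with $|A^\top\phi|\le e^{-\epsilon\ell}$ satisfies
$$\operatorname{Leb}\{T\in(0,N]:|\langle v_T,\phi\rangle|\ge e^{-\epsilon\ell/3}\}\ge k/C.\tag{5.6}$$

Let $K=\mathbb EU_1$. By the strong law, $N=O(\ell)$, and the exponent in (5.5) is at most $K(t-s)+o(\ell)$, uniformly in $s$ and $t$. Choose $s$ with $\Phi(s)\ge e^{-\gamma}N^{-1/2}$. Fix $0<x\le\epsilon/(8K)$ and put $t=s+\lceil x\ell\rceil$. Then (5.5) gives $\Phi(t)\ge e^{-2Kx\ell}$ for large $\ell$. An index $n$ attaining $\Phi(t)$ satisfies
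$$x\ell<n-s\le(2+2K/\gamma)x\ell,\qquad|\phi_n|\ge e^{-\epsilon\ell/4},\qquad|\phi_{n'}|\le e^{\gamma(n'-n)}|\phi_n|\quad(n'\ge n).$$
Using $k$ values of $x$ whose ratios exceed $2+2K/\gamma$, we get $k$ distinct indices of this kind.

At such an index, $T\mapsto\langle v_T,\phi\rangle$ has a jump of size $c_\nu|\phi_n|$. On $(n-1,n)$ and on $(n,n+1)$, its derivative is bounded by $C|\phi_n|$. So its modulus is at least $c_\nu|\phi_n|/4$ on an interval of length $1/C\le1/2$ adjacent to $n$. This interval lies in $(0,N]$, because the function vanishes beyond $N$. This proves (5.6).

*Step 3: adding the spare jumps.* Split the spare jumps into $k_1$ independent Poisson processes of equal rate. Put $G_0=AA^\top$, and obtain $G_i$ from $G_{i-1}$ by adding $v_Tv_T^\top$ for every $T$ in the $i$th group. Then $G_i\le JJ^\top$.

Suppose $G_{i-1}$ has a unit eigenvector $\phi$ with eigenvalue at most $e^{-2\epsilon\ell}$. Then (5.6) applies to $\phi$. The $i$th group is independent of the regular jumps and the earlier groups. Since $k$ is arbitrary, outside an event of probability $o(1)$ the group contains a point $T$ of the set in (5.6). In that case
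$$\det G_i\ge\big(1+v_T^\top G_{i-1}^{-1}v_T\big)\det G_{i-1}\ge e^{\epsilon\ell}\det G_{i-1}.$$
Thus, outside an event of probability $o(1)$, the inequality $\sigma\le e^{-\epsilon\ell}$ forces $\det G_{k_1}\ge e^{k_1\epsilon\ell}\det G_0$.

On the other hand, $\det G_0\ge\exp(-2\sum U_i)$ and $\det G_{k_1}\le e^{\operatorname{tr}G_{k_1}}\le e^{CP}$. With probability tending to one, the ratio $\det G_{k_1}/\det G_0$ is therefore at most $e^{K'\ell}$, where $K'$ does not depend on $k_1$. Taking $k_1>K'/\epsilon$ completes the proof. ∎

### 5.5. Above the threshold

Consider a stage $(s,s+N]$. Let $\mathrm{sep}$ be the least distance from one of its jump times to another, or to $\mathbb Z\cup(\mathbb Z-q)$. Put
$$\Gamma=\max\Big\{N,\ P,\ \frac1\sigma,\ \frac1{\mathrm{sep}},\ \max_jZ_j^{-2},\ \max_j\frac1{h_j(\log Z_j^2)}\Big\},\qquad\Lambda=e^{-\delta N}\Big(1+\frac{C_1\sqrt{NP}}\sigma\Big).$$
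The constant $C_1$ comes from the next lemma and does not depend on $\ell$. Both $\Gamma$ and $\Lambda$ depend only on the noise in the stage.

Given the counts, $\mathbb P(\mathrm{sep}<x)\le CP^2x$. Also, splitting according to whether $|\log Z^2|\le x^{-1/2}$, we get $\mathbb P(h_j(\log Z_j^2)<x)\le Cx^{1/2}$. With Assumption 2.1(a) and Lemma 5.5, this shows that $\log\Gamma$ and $\log\Lambda$ have all moments.

Since $N\ge\ell$, Lemma 5.5 gives $\mathbb E\log\Lambda\le-\delta\ell+o(\ell)$. We fix $\ell$ so that
$$\mathbb E\log\Lambda=-2\gamma_1<0.\tag{5.7}$$

**Lemma 5.6.** Fix two histories $M,M'$ up to time $s$, with discrepancy $d=d(s)$. Fix the cells and signs of the jumps in the stage, and let $\mathsf p,\mathsf p'$ be the two densities (5.2). There is an injective, locally Lipschitz map $\Theta$, defined on an open set containing every $u$ with $\Gamma^7d^\theta\le1/C$, where $\Gamma$ is computed from $M$ and $u$. For such $u$, continue $M$ by $u$ and $M'$ by $\Theta u$. Then:

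(i) $X_n=X'_n$ for all integers $n\in(s,s+N]$;

(ii) $d(s+N)\le\Lambda d$;

(iii) $\mathsf p'(\Theta u)\,|\det\nabla\Theta(u)|\ge(1-C\Gamma^7d^\theta)\,\mathsf p(u)$ almost everywhere;

(iv) $\int_s^{s+N}|X_t-X_t'|\,dt+\sum_j\big|\sqrt{m_j}-\sqrt{m_j'}\big|\le C\Gamma^3d$.

*Proof.* Take $s=0$. Define vectors in $\mathbb R^N$ by
$$F(u)_n=e^{\delta n}\sum_jm_jg(n-T_j),\qquad f_n=e^{\delta n}\int_{(-\infty,0]}g(n-v)\,(M-M')(dv).$$
Then $|f|\le\sqrt N\,d$, and (i) says that $F(\Theta u)=F(u)+f$.

Work on the open set where $\sigma$, $\mathrm{sep}$ and all masses are positive. Put $(\xi_j,\tilde\xi_j)_j=J^\top(JJ^\top)^{-1}f$, and define a vector field $V$ by
$$\dot m_j=e^{-\delta T_j}\xi_j,\qquad\dot T_j=-e^{-\delta T_j}\tilde\xi_j/m_j .$$
This field is locally Lipschitz, so its time-one map $\Theta$ is injective and locally Lipschitz on its domain. Along the flow,
$$\dot F=\sum_j\big(\xi_jv_{T_j}+\tilde\xi_jw_{T_j}\big)=f,$$
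which gives (i).

At the starting point, $m_j\ge x^-/\Gamma$. On a ball of radius $1/(C\Gamma)$ around it, $J$ is $C$-Lipschitz, and $\sigma$, $\mathrm{sep}$ and the masses keep at least half of their values. There the matrix $J^\top(JJ^\top)^{-1}$ has norm at most $2/\sigma$ and Lipschitz constant at most $C/\sigma^2$. Consequently, on this ball,
$$|V|+\operatorname{Lip}V\le C\Gamma^4d,\qquad\sum_j\big(|\xi_j|+|\tilde\xi_j|\big)\le C\sqrt{NP}\,d/\sigma.\tag{5.8}$$
By the smallness assumption, the flow stays in the ball up to time one. In particular, it preserves the order of the jumps.

For $t\ge N$, the derivative of $\sum_jm_jg(t-T_j)$ along the flow has modulus at most $Ce^{-\delta t}\sum_j(|\xi_j|+|\tilde\xi_j|)$. The two histories contribute at most $de^{-\delta t}$. Together with (5.8), this proves (ii).

Part (iv) follows from (5.8) in the same way. Here we use $\|g(\cdot-T)-g(\cdot-T')\|_1\le C|T-T'|$ and the lower bound $x^-/(2\Gamma)$ on the masses.

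For (iii), note that each $T_j$ and each $\log m_j$ moves by at most $C\Gamma^5d$. Changing the history changes $X$ by at most $d$, and $X\ge x^-$. Since $\log g$ is Lipschitz on $[0,\infty)$ and the order of the jumps is preserved, (4.1) gives
$$\big|\log X'_{T_j'-}-\log X_{T_j-}\big|\le C\Gamma^5d .$$
Each factor of (5.2) is therefore multiplied by at least $1-C\Gamma(\Gamma^5d)^\theta$, and there are at most $\Gamma$ factors. Finally,
$$|\det\nabla\Theta|\ge\exp(-2P\operatorname{Lip}V)\ge1-C\Gamma^5d .\qquad∎$$

*Proof of Theorem 4.2(b).* Use the noises $L,L'$ of Section 5.1. Let $s_0$ be the first cut in $[n,\infty)$, and let $(s_{i-1},s_i]$, $i\ge1$, be the stages that follow. Let $\mathcal H$ be generated by both noises up to time $0$, the jumps in $(0,s_0]$, and the cells, colours and signs of all jumps after time $0$. By Lemma 5.1 and a union bound, the $\mathcal H$-measurable event
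$$\mathcal E=\{s_0<2n,\ d(s_0)\le e^{-\gamma_0n/2}\}$$
fails with exponentially small probability.

The pairs $(\Gamma_i,\Lambda_i)$ attached to the stages are i.i.d. Put $\gamma_2=\min(\gamma_0/4,\gamma_1)$ and $\epsilon=\theta\gamma_2/8$. Let $\mathcal G$ be the event that, for all $i\ge1$,
$$\sum_{k<i}\log\Lambda_k\le\frac{\gamma_0n}4-\gamma_1i\qquad\text{and}\qquad\log\Gamma_i\le\epsilon(n+i).$$
By (5.7) and the Marcinkiewicz–Zygmund and Markov inequalities, the $i$th condition fails with probability at most $C_m(n+i)^{-m}$, for every $m$. Hence $\mathbb P(\mathcal G^c)=O(n^{-m})$ for every $m$.

Condition on $\mathcal H$, and suppose that $\mathcal E$ holds and $n$ is large. On $\mathcal G$, apply Lemma 5.6 stage by stage, sending the jumps $u_i$ of the first solution to jumps $u_i'$ for the second. By (ii) and induction,
$$d(s_{i-1})\le e^{-\gamma_2(n+i)},\qquad\Gamma_i^7\,d(s_{i-1})^\theta\le e^{-\epsilon(n+i)} .$$
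So the lemma applies at every stage.

Fix an event concerning the observations at times $2n,\dots,s_k$. Let $\Psi(u_1,\dots,u_k)$ and $\Psi'(u'_1,\dots,u'_k)$ be its probabilities for the two solutions, given the jumps. For the sequence $(X_t)_{t\in\mathbb Z}$, part (i) gives $\Psi(u)=\Psi'(u')$ on $\mathcal G$.

If $\sigma_L>0$, then given the jumps the returns are independent normal variables. The return over a cell has mean and variance
$$\sum_j\operatorname{sign}(Z_j)\sqrt{m_j}+\kappa\int\sqrt{X_t}\,dt\qquad\text{and}\qquad\sigma_L^2\int X_t\,dt\ge\sigma_L^2x^-,\tag{5.9}$$
where the sum and the integrals run over the cell. By (iv), the conditional laws of the returns in stage $i$ differ by at most $C\Gamma_i^3d(s_{i-1})$ in total variation. In both cases, therefore,
$$\Psi(u)\le\Psi'(u')+Ce^{-\epsilon n}\qquad\text{on }\mathcal G .$$

Integrate $\Psi'(u')$ over the set where the first $k$ conditions defining $\mathcal G$ hold, starting with $u_k$. By (iii), injectivity and the area formula, the integral in $u_k$ is at most
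$$\big(1-Ce^{-\epsilon(n+k)}\big)^{-1}\int\Psi'(u'_1,\dots,u'_{k-1},v)\,\mathsf p'(v\mid u'_1,\dots,u'_{k-1})\,dv .$$
This depends only on $u'_1,\dots,u'_{k-1}$, so we may repeat the step for $u_{k-1},\dots,u_1$. We obtain
$$\mathbb E[\Psi\mid\mathcal H]\le\mathbb E[\Psi'\mid\mathcal H]+\mathbb P(\mathcal G^c\mid\mathcal H)+Ce^{-\epsilon n},$$
where each expectation is taken under the conditional law of the corresponding solution. The bound is uniform in $k$ and in the event. By (5.1),
$$\beta(2n)\le\mathbb P(\mathcal E^c)+\mathbb P(\mathcal G^c)+Ce^{-\epsilon n}=O(n^{-m}).\qquad∎$$

*Proof of Corollary 4.3.* In the original time scale, the perturbation $\Xi$ of Lemma 5.4 does not depend on $\Delta$. The set $\{(\vartheta,\Delta):\vartheta\in\mathcal N_\Delta\}$ is Borel. By Fubini's theorem, the parameters that lie in $\mathcal N_\Delta$ for a non-null set of $\Delta$ form a shy set. Now apply Theorem 4.2. ∎

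### 5.6. Geometric mixing of the returns

*Proof of Theorem 4.4(a).* Suppose $\sigma_L>0$. Let $\mathcal H$ be generated by $\mathcal F_0$ and all jumps of $L$ and $L'$. By (5.1), (5.9) and Lemma 5.1,
$$\beta(n+1)\le C\,\mathbb E\Big[\int_n^\infty|X_t-X'_t|\,dt+\sum_{T_j>n}|Z_j|\,|X_{T_j-}-X'_{T_j-}|\Big]\le Ce^{-\gamma_0n}.$$

Now suppose $\sigma_L=\kappa=0$, and condition on both noises up to time $n$. After time $n$, use the same jump times and signs for both solutions, and couple successive masses maximally. As long as the masses agree,
$$|\log X_{T_j-}-\log X'_{T_j-}|\le d(n)\,e^{-\delta(T_j-n)}/x^- .$$
Splitting the integral at $|x|=|y|^{-\theta/2}$ shows that $\int|h_\pm(x+y)-h_\pm(x)|\,dx\le C|y|^{\theta/2}$. The probability that some mass ever differs is therefore at most
$$C\,\mathbb E\Big[d(n)^{\theta/2}\sum_{T_j>n}e^{-\delta\theta(T_j-n)/2}\Big]\le Ce^{-\gamma_0\theta n/2}.$$
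If no mass differs, all returns after time $n$ agree. The claim follows from (5.1). ∎

## References

1. D. Belomestny, V. Panov and J. H. C. Woerner. Low-frequency estimation of continuous-time moving average Lévy processes. *Bernoulli* 25 (2019).
2. H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, 1979.
3. T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31 (1986).
4. F. Boussama. *Ergodicité, mélange et estimation dans les modèles GARCH*. PhD thesis, Université Paris 7, 1998.
5. R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2 (2005).
6. E. A. Carlen and É. Pardoux. Differential calculus and integration by parts on Poisson space. In *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics*, Kluwer, 1990.
7. M. Carrasco and X. Chen. Mixing and moment properties of various GARCH and stochastic volatility models. *Econometric Theory* 18 (2002).
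8. O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther. *Delay Equations*. Springer, 1995.
9. R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50 (1982).
10. V. Fasen. Asymptotic results for sample autocovariance functions and extremes of integrated generalized Ornstein–Uhlenbeck processes. *Bernoulli* 16 (2010).
11. P. Fryzlewicz and S. Subba Rao. Mixing properties of ARCH and time-varying ARCH processes. *Bernoulli* 17 (2011).
12. B. C. Geiger and T. Koch. On the information dimension of stochastic processes. *IEEE Trans. Inform. Theory* 65 (2019).
13. L. Giraitis, P. Kokoszka and R. Leipus. Stationary ARCH models: dependence structure and central limit theorem. *Econometric Theory* 16 (2000).
14. M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149 (2011).
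15. S. Haug, C. Klüppelberg, A. Lindner and M. Zapp. Method of moment estimation in the COGARCH(1,1) model. *Econom. J.* 10 (2007).
16. B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27 (1992).
17. C. Klüppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour. *J. Appl. Probab.* 41 (2004).
18. S. Kuksin, V. Nersesyan and A. Shirikyan. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. *Geom. Funct. Anal.* 30 (2020).
19. F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5 (1994).
20. A. Nie. A continuous time GARCH(p,q) process with delay. arXiv:1804.08824, 2018.
21. M. Reiß, M. Riedle and O. van Gaans. Delay differential equations driven by Lévy processes: stationarity and Feller properties. *Stochastic Process. Appl.* 116 (2006).
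22. M. Scheutzow. Exponential growth rates for stochastic delay differential equations. *Stoch. Dyn.* 5 (2005).
23. R. Stelzer and J. Vestweber. Geometric ergodicity of the multivariate COGARCH(1,1) process. arXiv:1701.07859.
24. Tran, PhD thesis, 2013; Dunsmuir, Goldys and Tran, working papers. As cited in [20].
25. M. Vetterli, P. Marziliano and T. Blu. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Process.* 50 (2002).
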